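\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}^{\mathsf T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Preemptive Scheduling of EV Charging:\\ Uniform Approximation of the Value Functions in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shao, Harirchi, Dave and Gupta model the preemptive charging of electric vehicles (EVs) as a constrained dynamic program, and prove that fitted value iteration converges to its value functions in the sup norm. Their theorem gives no rate and rests on assumptions about the projection step. We give an explicit estimator, a linear program over sampled arrival paths, with a finite-sample sup-norm bound that needs no such assumptions. For each fixed $\epsilon$, it attains an error of $\epsilon$ times the cost scale of the problem in time polynomial in both the horizon and the state dimension. This holds whenever the value functions are finite and either the costs are a price minus a valuation or the grid capacity has a fixed margin. The estimator also yields an equally accurate policy that meets every deadline and grid bound on every path. Finally, we show that no algorithm is also polynomial in $1/\epsilon$ unless $\mathsf{PSPACE}=\mathsf{BPP}$.
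\end{abstract}

\section{Introduction}
An EV is usually parked for longer than it needs to charge. An operator of many chargers can use this flexibility to move consumption to cheap hours. The decision to wait is risky, however, because vehicles that have not yet arrived will compete for the same grid connection.

Shao et al.\ \cite{shao} group the EVs by arrival time, energy demand and parking time. This gives a stochastic dynamic program with two state variables for each category present. Their main result \cite[Theorem 1]{shao} is that fitted value iteration converges in probability, uniformly over states, if the projection onto the function class is approximately non-expansive and consistent. It does not bound the number of samples or the size of the class. It therefore leaves open whether the curse of dimensionality can be avoided in this model. We show that it can at every fixed accuracy, and that under standard complexity assumptions it cannot at inverse-polynomial accuracy.

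\subsection{Related works}
\subsubsection{Scheduling with Priority Rules}
Xu et al.\ \cite{xu} prove a priority principle for stochastic EV charging, and Yu et al.\ \cite{yu} analyze index policies. These results do not compute the value functions of a given instance to a prescribed accuracy.

\subsubsection{Scheduling with Approximate Value Functions}
Finite-sample bounds for fitted value iteration \cite{munos,haskell} contain the approximation error of the function class, which must be controlled separately. Milz and Shapiro \cite{milz} derive limit laws for the empirical Bellman recursion when it is solved exactly. Bounds for stochastic dual dynamic programming are exponential in the state dimension \cite{lan}. Lecl\`ere \cite{leclere} recently obtained $O(T\epsilon^{-(\dim+1)})$ iterations for the randomly sampled method with horizon $T$. The dimension-free bound of Barros and Guigues \cite{barros} needs strong convexity and grows at least exponentially in $T$.

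\subsubsection{Scheduling with Online Gradient Methods}
The closest complexity results are those of Cetin et al.\ \cite{cetin} and Zhang and Jaillet \cite{zhang}. They reach an error of $\epsilon T$ on normalized problems with $\exp(\mathrm{poly}(1/\epsilon))$ simulations or gradient evaluations per decision. Unlike us, they allow dependent data. The first paper treats packing problems, where refusing a request is always feasible. The second couples the stages through the objective, and its constants depend on per-stage Lipschitz constants and diameters. Both give guarantees from one initial condition. Here the error must be uniform over states, and demands and capacities must both be respected exactly.

\subsubsection{Scheduling with Penalized Future Information}
Our estimator lets the schedule see the future and penalizes its use. This is information relaxation \cite{brown}. Optimizing the penalty over a basis on sampled paths is the pathwise optimization of Desai et al.\ \cite{desai}. Dual decision rules \cite{kuhn} and chaos expansions \cite{lelong} are related. What we add is a basis of polynomial size whose error is bounded independently of the horizon and the dimension. The proof borrows from learning theory the fact that noise damps high-order interactions \cite{blais,odonnell}.

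Our hardness proof uses the interactive proofs of Shamir \cite{shamir} and Shen \cite{shen}. Papadimitriou et al.\ \cite{ppsw} proved $\mathsf{PSPACE}$-hardness for online stochastic matching with indivisible decisions. In the present model energy is divisible and the problem is convex.

\subsection{Our Contribution}
\begin{enumerate}
\item We replace the backward recursion of \cite{shao} by a linear program that fits all stages together, and prove an explicit sup-norm error bound (Theorem \ref{thm:main}). Remark \ref{rem:stage} explains why the stagewise argument of \cite{shao} cannot give our result.
\item We deduce a polynomial-time approximation scheme for the value functions and for an exactly feasible policy (Theorem \ref{thm:ptas}). The number of samples is polylogarithmic in the number of EVs. To our knowledge, no earlier guarantee of this kind for the model is polynomial in both the horizon and the dimension.
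\item We show that the rate in Theorem \ref{thm:main} is sharp up to a logarithm, and that inverse-polynomial accuracy is $\mathsf{PSPACE}$-hard (Theorems \ref{thm:sharp} and \ref{thm:hard}).
\end{enumerate}

\subsection{Outline of the Paper}
Section \ref{sec:model} formulates the problem. Section \ref{sec:est} defines the estimator and states the main results. Section \ref{sec:prop} establishes three properties of schedules, which Section \ref{sec:proof} uses to prove Theorem \ref{thm:main}. Section \ref{sec:forward} constructs the policy and proves Theorem \ref{thm:ptas}. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:concl} concludes.

\subsection{Notations}
Inequalities, products, minima, maxima and positive parts of vectors are taken elementwise. The all-ones vector is $\mathbf 1$. For a function on the state space, $\|\cdot\|_\infty$ is the sup norm.

\section{Problem Formulation}\label{sec:model}
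We use the model of \cite{shao}. The slots are $1,\dots,T$, and $\cI$ is a set of $I$ categories. An EV of category $i=(t_i,m_i,n_i)$ arrives in slot $t_i$. It needs $m_i$ units of energy by the end of slot $e_i=t_i+n_i-1$ and can draw at most $r$ units per slot. We take $m_i\le rn_i$ and $e_i\le T$.

The numbers of arrivals $w^i\in\{0,\dots,\bar w^i\}$ are independent with known laws, and $w^i$ is observed at the start of slot $t_i$. Put $\bar w=\max_i\bar w^i\ge1$. One unit supplied to category $i$ in slot $s$ costs $c^i_s\in\mathbb R$, and $C=\max_{s,i}|c_s^i|$. The total supply in slot $s$ must lie in $[\underline d_s,d_s]$. These bounds are deterministic, so we leave them out of the state.

\subsection{State of the System}
Let $\cI_s=\{i:t_i\le s\le e_i\}$. The state $x=(y,z)$ lists the number of EVs $y^i$ and the remaining demand $z^i$ for each $i\in\cI_s$. The state space is
\[
\cX_s=\big\{(y,z):\ y^i\in\{0,\dots,\bar w^i\},\ \ 0\le z^i\le y^i\min\{m_i,\,r(e_i-s+1)\}\big\}.
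\]
A category enters with $(y^i,z^i)=(w^i,m_iw^i)$, and an allocation $u$ reduces $z$ to $z-u$.

\subsection{Admissible Actions and Performance Index}
The deadlines can be met only if $(y,z-u)$ lies in
\[
K^0_s=\{(y,z)\ge0:\ z^i\le ry^i(e_i-s)\text{ for all }i\in\cI_s\}.
\]
Equivalently, $u$ must be at least the \emph{forced load} $f_s^i(x)=(z^i-ry^i(e_i-s))^+$. The admissible set and the value functions are therefore
\begin{gather*}
\Gamma_s(x)=\{u:\ f_s(x)\le u\le\min\{ry,z\},\ \ \underline d_s\le\one u\le d_s\},\\
v^*_s(x)=\inf_{u\in\Gamma_s(x)}\ c_s^{\mathsf T}u+\E\,v^*_{s+1}(x_{s+1}),\qquad v^*_{T+1}\equiv0 .
\end{gather*}

\begin{assumption}\label{as}
There is $\gamma\in[0,1)$ such that $\underline d_s=0$ and $\one f_s(x)\le(1-\gamma)d_s$ for all $s$ and $x\in\cX_s$.
\end{assumption}

Since $0\in\cX_s$, the case $\gamma=0$ says exactly that every $v_s^*$ is finite on $\cX_s$. Any sup-norm convergence statement on $\cX_s$ needs this. We call the costs \emph{separable} if $c_s^i=p_s-\beta_i$. The two cost structures suggested in \cite{shao}, a wholesale price and a price minus a valuation, are of this form.

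We measure errors on two scales. With $\mu_i$ an integer median of $w^i$, let
\[
B=\max_s\Big(\sum_{i\in\cI_s}m_i\bar w^i+\sum_{t_i>s}m_i\E w^i\Big),\qquad
\Sigma=\sum_i m_i\,\E|w^i-\mu_i| .
\]
Thus $B$ bounds the expected energy still to be supplied from any state, and finite values satisfy $|v_s^*|\le CB$. The quantity $\Sigma$ measures the fluctuation of demand. It is at most $B$ and at most $\sum_i m_i\sqrt{\operatorname{Var}w^i}$.

\subsection{A Relaxed Problem}
We first solve a problem that is feasible without any assumption. Fix a penalty $P\ge0$ and nonempty polyhedra $K_s\subseteq K^0_s$ such that
\begin{equation}\label{eq:K}
(y,z)\in K_s,\quad\alpha\in[0,1]^{\cI_s},\quad y'\ge\alpha y\quad\Longrightarrow\quad(y',\alpha z)\in K_s .
\end{equation}
The default choice is $K_s=K_s^0$. The operator may now \emph{curtail} an amount $q$ of the demand. An action is a pair $u,q\ge0$ with
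\[
u\le ry,\qquad\one u\le d_s,\qquad(y,z-u-q)\in K_s .
\]
It leaves the demand $z-u-q$ and costs
\begin{equation}\label{eq:cost}
c_s^{\mathsf T}u+P(\underline d_s-\one u)^++P\,\one q .
\end{equation}
The action $(0,z)$ is always admissible. The cost is convex, and it is $L$-Lipschitz in the $\ell_1$ norm with $L=C+P$. Let $v_s^P$ be the value functions of this problem. Section \ref{sec:forward} relates them to $v_s^*$ under Assumption \ref{as}. The appendix does so when $v_s^*$ is infinite at some states.

\subsection{Key Challenges}
A grid on $\cX_s$ has size exponential in $|\cI_s|$, and a scenario tree has size exponential in $T$. Optimizing along separate sample paths is cheap, but it lets decisions depend on the future. We show that testing this dependence against a few arrival counts at a time is enough.

\section{Empirical Scheduling Program and Main Results}\label{sec:est}
\subsection{Schedules and Plans}
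Fix $s$ and $x=(y,z)\in\cX_s$. From now on we consider only categories with $e_i\ge s$, and put $s_i=\max\{s,t_i\}$. For $i\in\cI_s$, we treat $w^i=y^i$ as a constant and set $b^i=z^i$. For $t_i>s$, we set $b^i=m_iw^i$.

A \emph{schedule} is a nonnegative array $\sigma=(u^i_\tau,q^i_\tau)_{s_i\le\tau\le e_i}$. Write $a=u+q$ and $z^i_{\tau+1}=\sum_{t>\tau}a^i_t$. Let $J(\sigma)$ be the sum of the costs \eqref{eq:cost} over slots $s,\dots,T$. The polytope $\cS(x,w)$ of feasible schedules is given by
\[
\sum_\tau a^i_\tau=b^i,\qquad u^i_\tau\le rw^i,\qquad\one u_\tau\le d_\tau,\qquad(w^i,z^i_{\tau+1})_{i\in\cI_\tau}\in K_\tau .
\]

A \emph{plan} for a random arrival vector $w$ is a map $w\mapsto\sigma(w)\in\cS(x,w)$. For a function of an arrival vector, $\E_\tau$ integrates out the coordinates with $t_i>\tau$. A plan is \emph{causal} if $\E_\tau(u_\tau,q_\tau)=(u_\tau,q_\tau)$ for all $\tau$. By dynamic programming, $v^P_s(x)$ is the minimum of $\E J$ over causal plans.

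\subsection{Features}
Choose $\rho\in(0,1]$ and an integer order $D\ge0$. Partition $\{0,\dots,\bar w^i\}$ into $\{\mu_i\}$ and, for each sign and each $j\ge0$, the cell
\[
\{w:\ (1+\rho)^j\le\pm(w-\mu_i)<(1+\rho)^{j+1}\}.
\]
Let $\mathsf R_i(w)$ be the smallest element of the cell containing $w$. Then
\begin{equation}\label{eq:round}
0\le w-\mathsf R_i(w)\le\rho|w-\mu_i|,
\end{equation}
and $\mathsf R_i$ takes at most $Q=3+4\rho^{-1}\ln\bar w$ values. Let $\omega$ denote an arrival vector whose future coordinates are independent and distributed as $\mathsf R_i(w^i)$. The constants $y^i$ are not rounded.

A \emph{feature} of category $i$ consists of a set $S$ of at most $D$ other categories, and a value for each random coordinate in $S\cup\{i\}$. We identify it with the indicator $\phi(\omega)$ that these values occur. The number of pairs $(i,\phi)$ is at most
\[
F=(IQ)^{D+1}.
\]
For $\sigma\in\cS(x,\omega)$, define the vector $G(\sigma,\omega)$ by
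\[
G_{i,\phi}(\sigma,\omega)=\sum_{\tau=s_i}^{e_i}\big(\phi(\omega)-\E_\tau\phi(\omega)\big)\,a^i_\tau .
\]
It is linear in $\sigma$, and $|G_{i,\phi}|\le b^i\le B$. Each $\E_\tau\phi$ is a product of indicators and known probabilities. Every causal plan has $\E G=0$.

\subsection{The Estimator}
Draw $k$ independent rounded arrival paths $\omega_1,\dots,\omega_k$ over the whole horizon. The same paths serve all $s$ and $x$. Define
\begin{equation}\label{eq:lp}
\hat v_s(x)=\min_{\sigma_j\in\cS(x,\omega_j),\ j\le k}\ \ \frac1k\sum_{j=1}^kJ(\sigma_j)+3LF\,\Big\|\frac1k\sum_{j=1}^kG(\sigma_j,\omega_j)\Big\|_1 .
\end{equation}
For $K_s=K^0_s$, this is a linear program with $O(kIT+F)$ variables and constraints.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$ and $\Theta=\ln(2T/\delta)+I\ln\big((\bar w+1)(k+1)\big)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\max_{1\le s\le T}\|\hat v_s-v^P_s\|_\infty\le L\Big(3\rho\,\Sigma+6(1-\rho)^{D+1}B+14F^2B\sqrt{\Theta/k}\Big).
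\end{equation}
\end{theorem}

For $\epsilon\in(0,\frac12]$, each of the three terms is at most $\epsilon LB/3$ if
\begin{equation}\label{eq:param}
\rho=\frac\epsilon9,\qquad D=\Big\lceil\frac9\epsilon\ln\frac{18}\epsilon\Big\rceil,\qquad k=\Big(\frac{I\ln(3\bar w)}{\epsilon}\Big)^{O(D)}\ln\frac{2T}\delta,
\end{equation}
with a suitable absolute constant in the exponent. The order $D$ depends on $\epsilon$ alone. For the original problem this gives the following result.

\begin{theorem}\label{thm:ptas}
Let Assumption \ref{as} hold and let $\epsilon,\delta\in(0,\frac12]$. Suppose that (i) the costs are separable, or (ii) $\gamma>0$. Then an estimator of the form \eqref{eq:lp} satisfies
\[
\mathbb P\Big(\max_s\|\hat v_s-v^*_s\|_\infty>\epsilon CB\Big)\le\delta .
\]
Its parameters are those of \eqref{eq:param}, with $\epsilon$ replaced by $\epsilon/2$ in case (i) and by $\gamma\epsilon^2/32$ in case (ii). From every state $x\in\cX_s$, there is also a randomized policy that always acts in $\Gamma_\tau$ and has expected cost at most $v_s^*(x)+\epsilon CB$.

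For fixed $\epsilon$ and $\gamma$, an evaluation of $\hat v_s$ and a decision of the policy take time polynomial in the encoding length of the instance and the state, and in $\ln(1/\delta)$.
\end{theorem}

\begin{remark}
In a large market $\Sigma$ is much smaller than $B$. For $\Sigma>0$, put $\lambda=\ln\big(2(D+1)B/\Sigma\big)$ and $\rho=\min\{1,\lambda/(D+1)\}$. The first two terms of \eqref{eq:main} are then $O(L\Sigma\lambda/(D+1))$. Up to the logarithm, the approximation error is a fraction $1/(D+1)$ of the cost of the fluctuations alone.
\end{remark}

\section{Properties of Schedules}\label{sec:prop}
\subsection{Lipschitz Continuity with respect to Demand}
Let $x,x'\in\cX_s$ have the same $y$. Let $w,w'$ be arrival vectors, and let $b,b'$ be the demands of $(x,w)$ and $(x',w')$. Put $\alpha_i=\min\{1,b'^i/b^i\}$, with $\alpha_i=0$ if $b^i=0$. The \emph{transfer} $\mathsf T\sigma$ of a schedule multiplies all entries of category $i$ by $\alpha_i$ and then adds $(b'^i-b^i)^+$ to $q^i_{s_i}$. It is affine in $\sigma$.

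\begin{lemma}\label{lem:transfer}
If $\sigma\in\cS(x,w)$, then $\mathsf T\sigma\in\cS(x',w')$ and $\|\mathsf T\sigma-\sigma\|_1=\|b-b'\|_1$.
\end{lemma}
\begin{proof}
The entries of category $i$ now sum to $\min\{b^i,b'^i\}+(b'^i-b^i)^+=b'^i$. They all move in the same direction, which gives the distance. The grid load does not increase. We have $w'^i\ge\alpha_iw^i$, and both $u^i_\tau$ and $z^i_{\tau+1}$ are multiplied by $\alpha_i$. So the rate limits hold, and the constraints $K_\tau$ hold by \eqref{eq:K}.
\end{proof}

\subsection{Robustness with respect to the Arrivals}
Define the \emph{defect} of a plan at category $i$, and a seminorm on functions of the arrivals, by
\[
\Delta^i=\sum_\tau(a^i_\tau-\E_\tau a^i_\tau)=b^i-\sum_\tau\E_\tau a^i_\tau,\qquad
\|h\|_{(i)}=\E\max_{s_i\le\tau\le e_i}|\E_\tau h| .
\]
Each $\E_\tau$ is self-adjoint, so every plan for $\omega$ satisfies
\begin{equation}\label{eq:moment}
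\E G_{i,\phi}=\E[\phi\,\Delta^i].
\end{equation}

\begin{lemma}\label{lem:couple}
Let $\xi,\xi'$ be arrival vectors such that the pairs $(\xi^i,\xi'^i)$ are independent. Given a plan $\sigma$ for $\xi$, put $\sigma'(\xi')=\E[\mathsf T\sigma(\xi)\mid\xi']$, where $\mathsf T$ transfers from $(x,\xi)$ to $(x,\xi')$. Put $\mathsf U_ih(\xi')=\E[\alpha_ih(\xi)\mid\xi']$. Then:
\begin{enumerate}
\item $\sigma'$ is a plan for $\xi'$, and $\E J(\sigma')\le\E J(\sigma)+L\sum_im_i\E|\xi^i-\xi'^i|$;
\item the defects of $\sigma'$ are $\mathsf U_i\Delta^i$, and $\sigma'$ is causal if $\sigma$ is;
\item $\|\mathsf U_ih\|_{(i)}\le\|h\|_{(i)}$ for every $h$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim follows from Lemma \ref{lem:transfer} and the convexity of $\cS(x,\xi')$ and of $J$.

The factor $\alpha_i$ depends only on $(\xi^i,\xi'^i)$. For $\tau\ge s_i$, independence of the pairs therefore gives $\E_\tau\mathsf U_i=\mathsf U_i\E_\tau$. The entries of $\sigma'$ for category $i$ are obtained by applying $\mathsf U_i$ to those of $\sigma$ and adding a function of $\xi'^i$ to $q^i_{s_i}$. That function is fixed by $\E_{s_i}$, so the second claim follows.

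Finally, $0\le\alpha_i\le1$ gives $\max_\tau|\E_\tau\mathsf U_ih|\le\E[\max_\tau|\E_\tau h|\mid\xi']$. Taking expectations proves the third claim.
\end{proof}

\subsection{Tracking Inconsistent Targets}
Suppose that in each slot $\tau$ we are given nonnegative \emph{targets} $\check u_\tau,\check q_\tau,\check z_{\tau+1}$, indexed by $\cI_\tau$, with
\begin{equation}\label{eq:targets}
\check u_\tau\le ry_\tau,\qquad\one\check u_\tau\le d_\tau,\qquad(y_\tau,\check z_{\tau+1})\in K_\tau .
\end{equation}
The targets need not add up to the demand. Their imbalance is
\[
g^i_\tau=b^i-\sum_{t\le\tau}(\check u^i_t+\check q^i_t)-\check z^i_{\tau+1}.
\]
In state $(y_\tau,z_\tau)$, the \emph{tracking rule} plays
\begin{equation}\label{eq:rule}
u_\tau=\min\{\check u_\tau,z_\tau\},\qquad q_\tau=(z_\tau-u_\tau-\check z_{\tau+1})^+ .
\end{equation}

\begin{lemma}\label{lem:track}
The tracking rule is admissible in the relaxed problem, and on every path
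\begin{equation}\label{eq:track}
J(u,q)\le J(\check u,\check q)+3L\sum_i\max_\tau|g^i_\tau| .
\end{equation}
\end{lemma}
\begin{proof}
We have $0\le u_\tau\le\check u_\tau$ and $0\le z_\tau-u_\tau-q_\tau\le\check z_{\tau+1}$. Admissibility follows from \eqref{eq:K}.

Fix a category, drop its index, and put $g^*=\max_\tau|g_\tau|$. Suppose that $t$ is the last slot with $q_t>0$. Then $z_\tau-u_\tau>0$, and hence $u_\tau=\check u_\tau$, for all $\tau\le t$. Also $z_{t+1}=\check z_{t+1}$. Therefore
\[
\sum_\tau q_\tau=b-\sum_{\tau\le t}\check u_\tau-\check z_{t+1}=\sum_{\tau\le t}\check q_\tau+g_t\le\sum_\tau\check q_\tau+g^* .
\]
The final bound also holds if nothing is curtailed. Since $K_e\subseteq K^0_e$, we have $\check z_{e+1}=z_{e+1}=0$. So
\[
\sum_\tau|\check u_\tau-u_\tau|=\sum_\tau(\check u_\tau-u_\tau)=\sum_\tau(q_\tau-\check q_\tau)-g_e\le2g^* .
\]
The category thus adds at most $Pg^*+2Lg^*\le3Lg^*$ to the cost.
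\end{proof}

The bound \eqref{eq:track} takes a maximum over time where a stagewise argument would take a sum. This keeps the horizon out of the order $D$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
For a plan $\sigma$ for $\omega$, let
\[
V(\sigma)=\E J(\sigma)+3LF\|\E G\|_1
\]
be the population version of the objective in \eqref{eq:lp}. We first turn any such plan into a causal policy whose cost is close to $V(\sigma)$. We then compare $V$ with $\hat v_s(x)$.

Couple $\omega$ to the true arrivals $w$ as follows, independently for each future category. With probability $1-\rho$, set $\omega^i=\mathsf R_i(w^i)$. Otherwise, apply $\mathsf R_i$ to an independent copy of $w^i$. We call this the \emph{noisy coupling}. Let $\tilde\sigma$ be the plan for $w$ that Lemma \ref{lem:couple} produces from $\sigma$, and let $\tilde\Delta^i$ be its defects.

Resampling contributes at most $2\rho\,\E|w^i-\mu_i|$ to $\E|w^i-\omega^i|$. By \eqref{eq:round}, rounding contributes at most $\rho\,\E|w^i-\mu_i|$. Hence
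\begin{equation}\label{eq:smooth}
\E J(\tilde\sigma)\le\E J(\sigma)+3\rho L\Sigma .
\end{equation}

\begin{lemma}\label{lem:defect}
$\sum_i\|\tilde\Delta^i\|_{(i)}\le F\|\E G\|_1+2(1-\rho)^{D+1}B$, where $G$ is evaluated at $\sigma$.
\end{lemma}
\begin{proof}
Fix $i$ and write $\Delta=\Delta^i$, $a_\tau=a^i_\tau$ and $b=b^i$ for the plan $\sigma$. Note that $b$ is a function of $\omega^i$.

\emph{Second moment.} Let $A=\sum_\tau\E_\tau a_\tau$. Then $\E[A\mid\omega^i]=b$, and
\[
\E[A^2\mid\omega^i]\le2\sum_\tau\E\Big[(\E_\tau a_\tau)\,\E_\tau\sum_{t\ge\tau}a_t\ \Big|\ \omega^i\Big]\le2b^2 .
\]
Since $\Delta=b-A$, we get $\E[\Delta^2\mid\omega^i]\le b^2$.

\emph{Decomposition.} Let $\mathsf N$ be the operator that resamples each coordinate $j\ne i$ independently with probability $\rho$ and takes the expectation. Let $\omega'$ have $i$th coordinate $\omega^i$ and other future coordinates $\mathsf R_j(w^j)$. It has the law of $\omega$. Integrating out the coordinates $j\neq i$ of $\omega$ given $w$ shows that
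\[
\tilde\Delta^i=\E[\alpha_i\Delta(\omega)\mid w]=\E[\alpha_i(\mathsf N\Delta)(\omega')\mid w].
\]
The third claim of Lemma \ref{lem:couple}, applied to $(\omega',w)$, gives $\|\tilde\Delta^i\|_{(i)}\le\|\mathsf N\Delta\|_{(i)}$.

For a set $S\not\ni i$, put
\[
h_S=\E[\Delta\mid\omega^j,\ j\in S\cup\{i\}],\qquad\Delta_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}h_{S'} .
\]
This is the Hoeffding (Efron--Stein) decomposition with $\omega^i$ held fixed. It satisfies $\Delta=\sum_S\Delta_S$, its terms are orthogonal given $\omega^i$, and $\mathsf N\Delta_S=(1-\rho)^{|S|}\Delta_S$ \cite[Chapter 8]{odonnell}. Write $\mathsf N\Delta=h_{\rm lo}+h_{\rm hi}$, where $h_{\rm lo}$ collects the terms with $|S|\le D$.

\emph{High orders.} Given $\omega^i$, the sequence $(\E_\tau h_{\rm hi})_{\tau\ge s_i}$ is a martingale. Doob's $L^2$ inequality, orthogonality and the second moment bound give
\[
\|h_{\rm hi}\|_{(i)}\le2\,\E\sqrt{\E[h_{\rm hi}^2\mid\omega^i]}\le2(1-\rho)^{D+1}\E b .
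\]

\emph{Low orders.} There are at most $I^D$ sets $S\not\ni i$ with $|S|\le D$. So $h_{\rm lo}$ is a combination of the corresponding $h_S$ with coefficients of absolute value at most $I^D$. As $\tau\ge s_i$ varies, $\E_\tau h_S$ runs through at most $|S|+1$ functions. Hence $\|h_S\|_{(i)}\le(D+1)\E|h_S|$. Moreover, $\E|h_S|$ is the sum of $|\E[\phi\Delta]|$ over the features of $i$ with set $S$. By \eqref{eq:moment} and $(D+1)I^D\le F$,
\[
\|h_{\rm lo}\|_{(i)}\le F\sum_\phi|\E G_{i,\phi}| .
\]
Now sum over $i$. Rounding is downward, so $\sum_i\E b^i\le B$.
\end{proof}

\begin{lemma}\label{lem:causal}
The targets $(\E_\tau\tilde u_\tau,\E_\tau\tilde q_\tau,\E_\tau\tilde z_{\tau+1})$ satisfy \eqref{eq:targets}. For them, the expectation of the right side of \eqref{eq:track} is at most $V(\sigma)+\mathcal E$, where
\[
\mathcal E=3\rho L\Sigma+6(1-\rho)^{D+1}LB .
\]
In particular, $v^P_s(x)\le V(\sigma)+\mathcal E$.
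\end{lemma}
\begin{proof}
The conditions \eqref{eq:targets} are convex and involve only arrivals observed by slot $\tau$. They therefore survive the application of $\E_\tau$. By Jensen's inequality in each slot, the expected cost of the targets is at most $\E J(\tilde\sigma)$. Their imbalance is
\[
g^i_\tau=b^i-\sum_{t\le\tau}\E_t\tilde a^i_t-\E_\tau\sum_{t>\tau}\tilde a^i_t=\E_\tau\tilde\Delta^i .
\]
Now apply \eqref{eq:smooth} and Lemma \ref{lem:defect}. The last claim holds because tracking these targets is causal.
\end{proof}

Fix a deterministic rule that selects an optimal solution $(\sigma_1,\dots,\sigma_k)$ of \eqref{eq:lp}. Let $\iota$ be an independent uniform index in $\{1,\dots,k\}$, and define
\[
\bar\sigma(\omega)=\E[\sigma_\iota\mid\omega_\iota=\omega].
\]
This is a plan for $\omega$, because $\cS(x,\omega)$ is convex.

\begin{lemma}\label{lem:sample}
Every plan $\sigma$ for $\omega$ satisfies $V(\bar\sigma)\le\E\hat v_s(x)\le V(\sigma)+3LF^2B/\sqrt k$.
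\end{lemma}
\begin{proof}
Convexity gives $\E J(\bar\sigma)\le\E\frac1k\sum_jJ(\sigma_j)$. Linearity gives $\E G(\bar\sigma(\omega),\omega)=\E\frac1k\sum_jG(\sigma_j,\omega_j)$. The first inequality follows from Jensen's inequality for the norm.

For the second, use the schedules $\sigma(\omega_j)$ in \eqref{eq:lp}. The empirical mean of $G$ has at most $F$ coordinates, each with standard deviation at most $B/\sqrt k$.
\end{proof}

We can now bound the bias. Apply Lemma \ref{lem:couple} to an optimal causal plan for $w$, with $\xi=w$ and $\xi'=\mathsf R(w)$. The result is a causal plan $\sigma$ for $\omega$ with $V(\sigma)\le v_s^P(x)+\rho L\Sigma$. Lemma \ref{lem:sample}, and Lemma \ref{lem:causal} applied to $\bar\sigma$, then give for all $s$ and $x$
\begin{equation}\label{eq:bias}
-\mathcal E\le\E\hat v_s(x)-v^P_s(x)\le\rho L\Sigma+3LF^2B/\sqrt k .
\end{equation}

It remains to bound $\hat v_s-\E\hat v_s$ uniformly. Every feasible schedule has $|J(\sigma)-J(0)|\le LIB$ and $\|G\|_1\le FB$. If one sample path is replaced, we can keep the other $k-1$ schedules. So $\hat v_s(x)$ changes by at most $8LF^2B/k$. McDiarmid's bounded differences inequality \cite{mcd} gives
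\[
\mathbb P\Big(|\hat v_s(x)-\E\hat v_s(x)|>8LF^2B\sqrt{\Theta/(2k)}\Big)\le2e^{-\Theta}.
\]

For each $s$ and $y$, divide the range of each $z^i$ into $k$ equal parts. There are at most $T((\bar w+1)(k+1))^I$ grid points in total. With probability at least $1-\delta$, the deviation bound holds at all of them. Every state is within $\ell_1$ distance $B/k$ of a grid point with the same $y$.

By Lemma \ref{lem:transfer}, $\hat v_s(y,\cdot)$ is Lipschitz with constant $L+3LF^2\le4LF^2$, and so is its expectation. Hence, with probability at least $1-\delta$,
\[
\max_s\|\hat v_s-\E\hat v_s\|_\infty\le8LF^2B\big(\sqrt{\Theta/(2k)}+1/k\big).
\]
Combine this with \eqref{eq:bias}. Since $\Theta>2$ and $(8+8+3)/\sqrt2<14$, we obtain \eqref{eq:main}. \qed

\section{Scheduling Using a Forward Pass}\label{sec:forward}
Lemma \ref{lem:causal} describes a policy, and its targets can be estimated by simulation. Start from $x\in\cX_s$ and fix an integer $l\ge1$. In each slot $\tau$, repeat the following steps $l$ times independently.
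\begin{enumerate}
\item Draw $\omega$ from the noisy coupling, conditionally on the arrivals observed so far.
\item Insert $\omega$ at a uniformly random position among $k-1$ fresh rounded paths. Solve \eqref{eq:lp} for the initial pair $(s,x)$.
\item Take the schedule assigned to $\omega$. Transfer the categories in $\cI_\tau$ to their observed counts, and record their entries $(u_\tau,q_\tau,z_{\tau+1})$.
\end{enumerate}
Then apply the tracking rule \eqref{eq:rule} to the average of the $l$ records.

\begin{proposition}\label{prop:policy}
This policy is admissible in the relaxed problem. Its expected cost is at most
\[
v^P_s(x)+L\Big(4\rho\Sigma+6(1-\rho)^{D+1}B+3F^2B/\sqrt k+6TB/\sqrt l\Big).
\]
With \eqref{eq:param} and $l=\lceil(60T/\epsilon)^2\rceil$, this is at most $v_s^P(x)+\epsilon LB$.
\end{proposition}
\begin{proof}
Each record satisfies \eqref{eq:targets} by Lemma \ref{lem:transfer}, and so does their average. The transfer is affine. Hence, given $w$, the mean of a record is the target of Lemma \ref{lem:causal} for the plan $\bar\sigma$.

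An entry for category $i$ lies in $[0,b^i]$, so its average has mean absolute error at most $b^i/(2\sqrt l)$ given $w$. In each slot, two entries of a category affect $J$ and three affect its imbalance. Sampling therefore raises the expected right side of \eqref{eq:track} by at most $(2+9)LTB/(2\sqrt l)$.

Finally, Lemma \ref{lem:sample} and \eqref{eq:bias} give $V(\bar\sigma)\le v^P_s(x)+\rho L\Sigma+3LF^2B/\sqrt k$. Lemma \ref{lem:causal} completes the proof.
\end{proof}

The next lemma removes the curtailment.

\begin{lemma}\label{lem:exact}
Let Assumption \ref{as} hold. Consider the relaxed problem with $K_s=K^0_s$ and capacities $(1-\eta)d_s$. Suppose that either the costs are separable, $\eta=0$ and $P=C$, or that $\eta\in(0,1)$ and $P=3C/\eta$. Then every policy for this problem can be converted online into a policy for the original problem that costs no more on any path.
\end{lemma}
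\begin{proof}
Simulate the relaxed policy. Write $z'$ for its remaining demand and $(u',q')$ for its action. We maintain $z\ge z'$ for the real remaining demand $z$.

In slot $\tau$, let $f=f_\tau(y,z)$ and $u^0=\max\{f,u'\}$. If $\one u^0\le d_\tau$, play $u=u^0$. Otherwise, play any $u$ with $f\le u\le u^0$ and $\one u=d_\tau$. Such a $u$ exists by Assumption \ref{as}.

Both $z^i-u'^i$ and $z^i-f^i=\min\{z^i,ry^i(e_i-\tau)\}$ are at least $z'^i-u'^i-q'^i\ge0$. So the invariant is preserved and $u\le z$. Also $u\le u^0\le ry$. Hence $u\in\Gamma_\tau(y,z)$.

Put $\chi_\tau=\one(u_\tau-u'_\tau)$, which is nonnegative in both cases. The real policy supplies all demand. Thus $\sum_\tau(u^i_\tau-u'^i_\tau)=\sum_\tau q'^i_\tau$ for each $i$, and $\sum_\tau\chi_\tau=\|q'\|_1$.

For separable costs, the extra supply cost is
\[
\sum_\tau p_\tau\chi_\tau-\sum_{i,\tau}\beta_iq'^i_\tau\le\sum_{i,\tau}\big(\max_tp_t-\beta_i\big)q'^i_\tau\le C\|q'\|_1 .
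\]

For $\eta>0$, the vector $(u'_\tau-u_\tau)^+$ is nonzero only if $\one u_\tau=d_\tau$. In that case $\chi_\tau\ge\eta d_\tau$, so $\one(u'_\tau-u_\tau)^+\le d_\tau\le\chi_\tau/\eta$. Hence $\|u_\tau-u'_\tau\|_1\le(1+2/\eta)\chi_\tau$ in every slot, and the extra supply cost is at most $3C\|q'\|_1/\eta$.

In both settings the extra cost is at most the penalty $P\|q'\|_1$ that is saved.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ptas}]
In case (i), take $\eta=0$ and $P=C$. Every original policy is a relaxed policy, so Lemma \ref{lem:exact} gives $v_s^P=v_s^*$. Here $L=2C$. Apply Theorem \ref{thm:main} and Proposition \ref{prop:policy} with accuracy $\epsilon/2$.

In case (ii), take $\eta=\gamma\epsilon/4$, capacities $(1-\eta)d_s$, and $P=3C/\eta$. Lemma \ref{lem:exact} gives $v^*_s\le v^P_s$. For a reverse bound, average two causal plans: an optimal original plan with weight $1-\eta/\gamma$, and the plan that always supplies the forced load with weight $\eta/\gamma$. The average curtails nothing and has load at most $(1-\eta)d_\tau$. Both plans have expected cost in $[-CB,CB]$. Therefore
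\[
v^P_s\le v^*_s+2CB\eta/\gamma=v_s^*+\epsilon CB/2 .
\]
Here $L\le16C/(\gamma\epsilon)$. Apply Theorem \ref{thm:main} and Proposition \ref{prop:policy} with accuracy $\gamma\epsilon^2/32$.

In both cases, Lemma \ref{lem:exact} converts the policy. For fixed $\epsilon$ and $\gamma$, which we may take rational, $D$ is a constant. Then $F$, $k$ and $l$ are polynomially bounded, and every linear program has polynomial encoding length.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
\subsection{Order of the Features}
As $k\to\infty$, Theorem \ref{thm:main} with the best $\rho$ gives an error of $O(LB\ln D/D)$ for $D\ge2$. In the generality of that theorem, which allows any sets satisfying \eqref{eq:K}, at most the logarithm can be removed.

\begin{theorem}\label{thm:sharp}
For every $D$, there are a relaxed problem and a state $x$ such that, for every $\rho$,
\[
\liminf_{k\to\infty}\ \big(v^P_1(x)-\E\hat v_1(x)\big)\ge\frac{LB}{16(D+2)} .
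\]
\end{theorem}
\begin{proof}
Take $r=m_i=1$ and $P=0$. Slot $3$ has ample capacity, and all other slots have none. The deadlines are distinct and at least $3$.

Categories $Y_0$ and $Y_1$ have one EV each and are present in slot $1$. For $j=1,\dots,D+1$, two categories arrive in slot $2$: category $A_j$ with $\xi_j$ EVs, where $\xi_j$ is a fair bit, and category $A'_j$ with one EV. The rewards (negative costs) are $1$ for $Y_0$ and $Y_1$, $4$ for $A_j$, and $2$ for $A_j'$. Thus $L=4$ and $B=2D+4$, and rounding has no effect.

Let $|\zeta|$ denote the parity of $\zeta\in\{0,1\}^{D+1}$. To $K_1^0$ we add the constraint $z^{Y_0}+z^{Y_1}\le1$. To $K_2^0$ we add the constraint that $z$ is dominated by a convex combination, over $\zeta$, of the vectors with
\[
z^{Y_{|\zeta|}}=1,\qquad z^{Y_{1-|\zeta|}}=0,\qquad z^{A_j}=\zeta_j,\qquad z^{A'_j}=1-\zeta_j .
\]
Both sets satisfy \eqref{eq:K}.

Suppose that the combination puts weight $\theta$ on vectors $\zeta\ne\xi$. The categories $A_j,A'_j$ then earn at most $\sum_j(2+2\xi_j)-2\theta$, and $Y_{1-|\xi|}$ earns at most $\theta$. The category $Y_{|\xi|}$ earns at most the demand that it kept after slot $1$. For a causal plan, that demand has mean at most $\frac12$. Hence $v_1^P(x)\ge-3(D+1)-\frac12$.

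Now consider the plan that curtails $Y_{1-|\xi|}$ in slot $1$, curtails $A'_j$ in slot $2$ when $\xi_j=1$, and serves the rest. Its expected cost is $-3(D+1)-1$. Its only nonzero defects are $\pm\frac12(-1)^{|\xi|}$, at $Y_0$ and $Y_1$. These are orthogonal to all functions of $D$ bits, so $\E G=0$ by \eqref{eq:moment}. Lemma \ref{lem:sample} gives a limiting gap of at least $\frac12$, as claimed.
\end{proof}

\subsection{Dependence on the Accuracy}
The next result concerns the original problem and applies to every algorithm.

\begin{theorem}\label{thm:hard}
It is $\mathsf{PSPACE}$-hard to compute $v^*_s(x)$ to within $1/5$. This holds even if $r=m_i=1$, Assumption \ref{as} holds with $\gamma=\frac12$, and $C,B=O(T)$. Hence no randomized algorithm attains error $\epsilon CB$ in time polynomial in the input length and $1/\epsilon$, unless $\mathsf{PSPACE}=\mathsf{BPP}$. Moreover, these value functions cannot be approximated uniformly to within $1/5$ by circuits of polynomial size, unless $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$.
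\end{theorem}

We reduce from a \emph{token game}. It has nodes $0,\dots,\nu$, arcs from lower to higher nodes, and a set of accepting nodes. Each node $j\ge1$ has a label that names a bit and a required value. A bit is either an input bit or a fair coin. Each coin is revealed at a prescribed moment, before any node that names it.

A token starts at node $0$. At step $j=1,\dots,\nu$, the player may move it to $j$ if it is at a predecessor of $j$ and the label of $j$ is satisfied. The player wins if the token ends at an accepting node. Let $\pi$ be the optimal winning probability.

\begin{lemma}\label{lem:game}
For some $\mathsf{PSPACE}$-complete language, one can build for each input length, in time polynomial in that length, a token game with $\pi=1$ on members and $\pi\le1/3$ on non-members.
\end{lemma}
\begin{proof}
This is a form of Shamir's space-bounded verifier \cite{shamir}. Take the true quantified CNF formulas in which each variable occurs at most three times. The language is $\mathsf{PSPACE}$-complete: replace the occurrences of a variable by innermost existential copies, tied to it by a cycle of implications.

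Shen's protocol \cite{shen} has polynomially many rounds. In each round the prover sends a univariate polynomial, here of degree at most $3$. The verifier checks it against the current claim, using at most one earlier challenge. It then evaluates the polynomial at a new public random challenge to get the next claim. At the end it evaluates the arithmetized formula at the latest challenges. Completeness is perfect. Over a field of size $2^h$, the soundness error is at most $3\cdot2^{-h}$ per round, so logarithmic $h$ suffices.

A verifier that can reread the input and its past coins thus stores only $O(1)$ field elements and counters. It has polynomially many configurations. Pad it so that the times at which it tosses coins and reads prover bits depend only on the input length.

Let layer $t$ of the game have a node for each pair consisting of a configuration before step $t$ and a bit read in that step. Arcs join consistent pairs in consecutive layers, and join node $0$ to the initial pairs. If the bit comes from the input or a past coin, the label requires it to be correct. Any other node is duplicated, with complementary labels on the first input bit. Coins are revealed between layers, when the verifier tosses them. The accepting nodes are the accepting pairs of the last layer. A token that skips a layer loses, so the remaining strategies of the player are exactly the provers.
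\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
We describe rewards, which are negative costs. Rewards not listed are zero. All categories have $m_i=r=1$ and deadline $T$. The capacity of slot $T$ is twice the largest total demand. There is no forced load before $T$, so Assumption \ref{as} holds with $\gamma=\frac12$. Supply that earns nothing can be postponed to $T$, and we ignore it. Initial slots of capacity zero give the categories distinct arrival times. Put $H=6\nu$.

\emph{Nodes.} Each node $j$ has a category $U_j$ with one EV, present from the start. Step $j\ge1$ becomes two slots $S^0_j,S^1_j$ of capacity $1$. The one whose superscript equals the bit named by $j$ is called \emph{open}, and the other is called \emph{closed}. The category $U_j$ earns $1$ in either slot. The categories of the predecessors of $j$ earn $1$ in the slot whose superscript is the required value. After step $\nu$ comes one more open slot of capacity $1$, in which the categories of accepting nodes earn $1$.

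We claim that the optimal expected reward of the node categories, if they use only open slots, is $\nu+\pi$. To attain it, follow an optimal player. Serve $U_h$ at step $j$ if the token moves from $h$ to $j$, and serve $U_j$ otherwise. The category at the token's final position remains available for the extra slot.

For the upper bound, let $\pi_j(h)$ be the optimal conditional winning probability after step $j$ with the token at $h$. Use the potential $\Psi_j=\sum_{h\le j}z^{U_h}\pi_j(h)$, which starts at $\pi$. Suppose that step $j$ supplies $\theta_h$ to $U_h$ for $h\le j$, where $\sum_h\theta_h\le1$. With $z$ denoting the demand before the step, $\pi_j(j)\le1$ gives
\[
\sum_{h\le j}\theta_h+\Psi_j\le1+\sum_{h<j}\big[(z^{U_h}-\theta_h)\pi_j(h)+\theta_h\pi_j(j)\big].
\]
For $h<j$, we have $\theta_h>0$ only if the move from $h$ to $j$ is legal. So the right side is at most $1$ plus the potential before the step. Revealing a coin preserves the expected potential, and the extra slot earns at most $\Psi_\nu$. This proves the claim.

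We now add categories that occupy the closed slots. Consider a bit named by $W\ge1$ nodes, and write $S^0,S^1$ for the two families of their slots. The \emph{reward of the bit} is the reward of the categories added for it, plus the reward of node categories in its closed slots.

\emph{Input bits.} Add two categories, which earn $H$ in $S^0$ and in $S^1$ respectively. In the state $x$, the one that matches the closed slots has $W$ uncharged EVs, and the other has none. The reward of the bit is at most $HW$. This is attained without using open slots.

\emph{Coins.} Where the coin is revealed, insert consecutive slots $Z,Z'$ of capacity $W$. Add three categories.
\begin{itemize}
\item $A$ arrives in $Z$, with $2W$ EVs if the coin is $1$ and none otherwise. It earns $H$ in $Z'$ and $S^0$.
\item $A'$ arrives in $Z'$, independently, with $W$ EVs with probability $1/H$ and none otherwise. It earns $H$ in $S^1$.
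\item $Y$ has $W$ EVs and is present from the start. It earns $H-1$ in $Z$ and $Z'$, and $H$ in $S^1$.
\end{itemize}

Suppose that the coin is $1$. The slots $Z'$ and $S^0$ yield at most $2HW$. If $Y$ receives $\theta$ in $Z$, the rest of the reward of the bit has mean at most
\[
(H-1)\theta+\tfrac1H\,HW+\big(1-\tfrac1H\big)H(W-\theta)=HW .
\]
The total $3HW$ is attained by serving $Y$ in $Z$, $A$ in $Z'$ and $S^0$, and $A'$ in $S^1$.

Suppose that the coin is $0$. Set aside $H-1$ for each unit supplied to $Y$. Each slot of $S^1$ then yields at most a further $1$ if $A'$ is empty, and at most $H$ otherwise. So the reward of the bit has mean at most $(H+1-1/H)W$. This is attained by serving $Y$ in $S^1$ if $A'$ is empty, and otherwise serving $Y$ in $Z'$ and $A'$ in $S^1$.

\emph{Total reward.} Let $R_0$ be $\nu$ plus the sum of these bounds over all bits, averaged over the coins. It is computable in polynomial time. The claim gives $-v_s^*(x)\le R_0+\pi$.

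The rules that attain the bounds use an open slot only when the corresponding $A'$ is nonempty. Combine them with the optimal rule for the node categories, postponing to $T$ any node supply that conflicts. This loses at most $\nu/H=1/6$ in expectation. Therefore
\[
R_0+\pi-\tfrac16\le-v^*_s(x)\le R_0+\pi .
\]
By Lemma \ref{lem:game}, an estimate within $1/5$ decides the language. We have $T=\Theta(\nu)$ and $C,B=O(\nu)$. The instance depends only on the input length, and the input enters only through $x$. This gives the statement about circuits.
\end{proof}

\begin{remark}\label{rem:stage}
The proof in \cite{shao} bounds the final error by a sum over slots that includes the distance of each $v^*_s$ from the function class. Insert $\lceil5CB\rceil$ slots of capacity zero before the first step above. Theorem \ref{thm:hard} applies at each of them. So, unless $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$, that sum is at least $CB$ on infinitely many instances, for every class computed by circuits of polynomial size. This is why \eqref{eq:lp} fits all stages together.
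\end{remark}

\section{Conclusion}\label{sec:concl}
We strengthened the consistency result of \cite{shao} to a finite-sample bound and a polynomial-time approximation scheme in the sup norm, using a different estimator. The scheme comes with an exactly feasible policy, and it cannot be made polynomial in $1/\epsilon$ unless $\mathsf{PSPACE}=\mathsf{BPP}$. The exponents are large, and we have not tested the method numerically.

Two questions remain open. Our hardness proof uses non-separable costs, so a fully polynomial scheme may exist for separable costs. Also, outside the two cases of Theorem \ref{thm:ptas}, our bound on $v^*_s$ scales with its Lipschitz constant, which may be much larger than $C$. We do not know whether this is necessary.

\appendix
\section{Value Functions That Are Not Finite Everywhere}
Theorem \ref{thm:main} also applies to the original problem when the capacity condition in Assumption \ref{as} fails. Suppose that $\underline d_s=0$, that $\mathbb P(w^i=\bar w^i)>0$ for all $i$, and that the arrival vector $(\bar w^i)_i$ can be served.

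Let $K_s$ be the set of $(y,z)\in K^0_s$ such that $z$, together with $\bar w^i$ EVs of every later category, can be served after slot $s$. This is a nonempty projection of a polyhedron of polynomial size. Scaling the supply to category $i$ by $\alpha_i$ shows that it satisfies \eqref{eq:K}.

Each $v_s^*(y,\cdot)$ is the value of a finite linear program. These functions therefore have a common $\ell_1$ Lipschitz constant $L^*$ on the sets where they are finite.

\begin{proposition}
With these sets $K_s$ and $P=L^*$, we have $v^P_s(x)=v^*_s(x)$ whenever $v_s^*(x)<\infty$. Hence the bound \eqref{eq:main}, with $L=C+L^*$, holds for $|\hat v_s-v_s^*|$ uniformly over all such states.
\end{proposition}
\begin{proof}
A state has finite value exactly when it can be served under the largest future arrivals. This is necessary because those arrivals have positive probability. It is sufficient because their schedule can be scaled by $w^i/\bar w^i$ as each category arrives. So an action leads into $K_s$ exactly when all its possible next states have finite value.

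We use backward induction, and let $v^*_s(y,z)<\infty$. An optimal original action leads into $K_s$, so $v^P_s(y,z)\le v^*_s(y,z)$. Conversely, let $(u,q)$ be any relaxed action. Then $u\in\Gamma_s(y,z-q)$, with the same next states, and these have finite value. By the induction hypothesis, the cost of $(u,q)$ plus its expected continuation value is at least
\[
P\|q\|_1+v^*_s(y,z-q)\ge v^*_s(y,z).\qedhere
\]
\end{proof}

\end{document}
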